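# Multilevel Functional Principal Component Analysis with Few Repeat Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many repeat visits are needed for multilevel functional principal component analysis (MFPCA). Suppose that $I$ subjects are observed once on a grid of $L$ points and that only $m\le I/2$ further curves are collected. The usual moment estimators have squared error at least of order $1/m$. We consider Gaussian data with known mean, fixed known ranks $N_1,N_2$ at the two levels, nonzero eigenvalues bounded above and below, and bounded noise variance $\sigma^2$. For $m\ge N_2$, the minimax squared error in probability for either covariance is of order

$$\frac1I+\frac1{m(1+g)},\qquad g=\frac{IL\theta^4}{\sigma^2(\sigma^2+I\theta^2)},$$

where $\theta$ is a lower bound on the sine of the smallest angle between the two eigenspaces. For $m<N_2$, no estimator is uniformly consistent. Thus, if $\theta$ and $\sigma$ are fixed and $L\gtrsim I$, then $N_2$ repeat visits in the entire study are necessary and sufficient for the rate $1/I$. A spectral estimator attains these rates. We also obtain minimax rates faster than $1/m$ when the within-subject rank is unrestricted, under a separation condition on the two levels.

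**Keywords:** multilevel models; minimax rate; replication; unbalanced design

## 1 Introduction

Many studies record a curve for each participant on several occasions. The accelerometry component of the National Health and Nutrition Examination Survey, for example, contains up to seven daily activity profiles per person. MFPCA (Di et al., 2009) uses such repeats to split the covariance of the curves into a between-subject part $K_B$ and a within-subject part $K_W$. In other studies, bringing participants back is costly, and only a few are seen again.

Fast MFPCA (Cui et al., 2023) has a feature that matters for these studies. The original estimator of $K_B$ uses only pairs of visits. Fast MFPCA, for computational reasons, subtracts the within-subject covariance from the total covariance, so subjects with a single visit also contribute. How much can these subjects be worth?

The apparent answer is very little. Their distribution depends only on $K_B+K_W$, so the $m$ repeat visits seem to limit the squared error to order $1/m$. We show that this limit can be removed in the finite-rank model on which MFPCA operates. The repeat visits need only locate directions in which there is little within-subject variation. The single visits can then estimate both covariances.

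Our approach builds on several lines of work. Moment estimators for general designs were developed by Shou et al. (2015) and, for strongly unbalanced hierarchies, by Werkmann et al. (2026). Rank-constrained estimation through a generalized eigenproblem is classical (Amemiya and Fuller, 1984; Amemiya, 1985; Anderson et al., 1986). That literature has a fixed dimension and a nonsingular within-group matrix. Fan et al. (2018) study spiked random effects models whose dimension and sample sizes grow proportionally. Wu et al. (2025) solve a generalized eigenproblem within the leading principal components of the total covariance, as we do. Their theory has every subject paired and the two eigenspaces orthogonal. Replicate differences have been used to learn nuisance directions in genomics (Jacob et al., 2016), and background samples play a related role in contrastive PCA (Abid et al., 2018). Song et al. (2026) obtain angle-dependent minimax rates for the different problem of finding a subspace shared by two views. To our knowledge, the optimal dependence on the number of repeat visits has not been determined.

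For Gaussian data with known mean and fixed known between-subject rank, we provide: (1) an estimator, filtered MFPCA, with an oracle inequality that allows any within-subject covariance of bounded trace; (2) the minimax rate when both ranks are fixed, jointly in $I,m,L,\theta,\sigma$, together with the exact smallest usable $m$; and (3) the minimax rate over classes with unrestricted within-subject rank and polynomial separation of the levels. The results hold however the repeats are allocated among subjects.

Section 2 reviews the model and Section 3 describes the method. Section 4 states the theory, Section 5 gives two examples, and Section 6 discusses limitations. All proofs are in the supplementary material below.

## 2 Multilevel Functional Principal Component Analysis

Subject $i=1,\dots,I$ is observed at visits $j=1,\dots,J_i$ on a common grid $s_1,\dots,s_L$, following

$$Y_{ij}(s)=\mu_j(s)+Z_i(s)+W_{ij}(s)+\epsilon_{ij}(s).$$

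The level-1 process $Z_i$ has covariance $K_B$, the level-2 process $W_{ij}$ has covariance $K_W$, and $\epsilon_{ij}$ is white noise with variance $\sigma^2$. As in the theory of Cui et al. (2023), the means are treated as known.

We subtract the means and divide each data vector by $\sqrt L$. The Frobenius norm $\|\cdot\|_F$ of a covariance matrix is then the grid version of the $L_2$ norm of the covariance function. If $K_B=FF^T$ has rank $N_1$, the model becomes

$$Y_{ij}=F\xi_i+E_{ij}\in\mathbb R^L,\qquad \operatorname{cov}(\xi_i)=\mathrm{Id}_{N_1},\qquad \operatorname{cov}(E_{ij})=\Sigma=K_W+\tau\,\mathrm{Id},\tag{1}$$

where $\tau=\sigma^2/L$. Write $T=K_B+\Sigma$. The number of curves is $n=\sum_iJ_i$, and the number of repeat visits is $m=n-I$.

Apply an orthogonal (Helmert) transformation to each subject's visits. This gives the scaled means $\sqrt{J_i}\,\bar Y_{i\cdot}$ and $m$ contrasts with covariance $\Sigma$. For Gaussian data these $n$ *transformed curves* are independent, with laws

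$$\mathcal N(0,\ a_lK_B+\Sigma),\qquad l=1,\dots,n,\tag{2}$$

where $a_l=J_i$ for a scaled mean and $a_l=0$ for a contrast. We will use the counts

$$\#\{l:a_l\neq1\}\le2m,\qquad \sum_{a_l\ne1}(a_l+1)\le4m,\qquad\sum_l(a_l+1)=2n.\tag{3}$$

To see the limitation of moment estimators, take $J_i\le2$. Before smoothing, both weighting schemes of fast MFPCA estimate the within-subject covariance by the sample covariance $\widehat\Sigma$ of the contrasts, and

$$\mathbb E\|\widehat\Sigma-\Sigma\|_F^2=\{(\operatorname{tr}\Sigma)^2+\|\Sigma\|_F^2\}/m.$$

Subtraction passes this error to the estimate of $K_B$, and truncation to rank $N_1$ does not remove it. Indeed, if $m\to\infty$ and $m/I\to0$, a simple level-1 eigenvalue with unit eigenvector $\phi$ has first-order error $-\phi^T(\widehat\Sigma-\Sigma)\phi$. The variance of this error is $2(\phi^T\Sigma\phi)^2/m$, which has order $1/m$ unless $\phi$ is nearly orthogonal to the level-2 eigenfunctions.

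## 3 Filtered MFPCA

### 3.1 Filters

Let $A$ be an $L\times N_1$ matrix such that $F^TA$ is invertible. Then

$$K_B=K_BA\,(A^TK_BA)^{-1}A^TK_B.\tag{4}$$

This is the Nyström formula (Williams and Seeger, 2001). If also $\Sigma A=0$, then $K_BA=TA$, so the right side of (4) can be computed from $T$ alone. The remainder $T-K_B$ is then a shorted operator in the sense of Anderson and Trapp (1975).

Suppose that $\sigma=0$, that $K_W$ has rank $N_2$, and that the ranges of $K_B$ and $K_W$ meet only at zero. Then $N_2$ contrasts span the range of $K_W$ almost surely. Any basis of their orthogonal complement in the range of $T$ can serve as $A$.

With noise or infinite rank, the filter $A$ is imperfect. For positive definite $T$ and a subspace $U\subset\mathbb R^L$, define

$$\nu(U)=\min_{\substack{V\subset U\\ \dim V=N_1}}\ \max_{0\neq a\in V}\frac{a^T\Sigma a}{a^TTa}\ \in[0,1].$$

Thus $1-\nu(U)$ is the intraclass correlation guaranteed by the best $N_1$-dimensional space of linear summaries in $U$. It can be close to one even when every individual time point is unreliable. A similar mechanism underlies near-perfect classification of curves (Delaigle and Hall, 2012).

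### 3.2 Filtered MFPCA Algorithm

If $m\le I/2$, at least $I/2$ subjects have one visit. The inputs below are $N_1$, a dimension $d$ with $N_1\le d\le m+N_1$, a bound $M\ge\operatorname{tr}T$, and a level $\alpha\in(0,1)$. All sample covariances are uncentered.

**Algorithm 1 (filtered MFPCA)**

1. Form three disjoint groups of $n_0=\lfloor I/6\rfloor$ single-visit subjects, with sample covariances $\widehat T_0,\widehat T_1,\widehat T_2$. Split the contrasts into groups of sizes $m_1=\max(\lceil m/2\rceil,d-N_1)$ and $m_2=m-m_1$, with sample covariances $\widehat\Sigma_1,\widehat\Sigma_2$. Set $\widehat\Sigma_2=0$ if $m_2=0$.
2. Choose a $d$-dimensional space $U$. It may be fixed, such as a spline space, or spanned by the leading eigenvectors of $\widehat T_0$.
3. Within $U$, let the columns of $A$ be the generalized eigenvectors of $a^T\widehat\Sigma_1a/a^T\widehat T_1a$ with the $N_1$ smallest eigenvalues. Normalize them so that $A^T\widehat T_1A=\mathrm{Id}$.
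4. With $H=\widehat T_2-\widehat\Sigma_2$, set $K^\ast=HA(A^THA)^{-1}A^TH$. Set $K^\ast=0$ if $A^THA$ is singular.
5. Let $\widetilde K_B$ be the projection of $K^\ast$ onto the Frobenius ball with center $\widehat T_2-\widehat\Sigma$ and radius $6M/\sqrt{\alpha m}$. Set $\widetilde\Sigma=\widehat T_2-\widetilde K_B$.
6. If $K_W$ has known rank $N_2$, minimize $\|\widetilde\Sigma-K-t\,\mathrm{Id}\|_F$ over $t\ge0$ and positive semidefinite $K$ of rank at most $N_2$. Let $\widetilde K_W$ be the minimizing $K$.

Step 4 applies (4) to a total-minus-within estimator of the kind used in fast MFPCA. Step 5 protects against poor separation of the levels. Given $U$, Steps 3 and 4 take $O(nLd+d^3)$ operations, with $K^\ast$ stored in factored form.

## 4 Asymptotic Theory

The positive constants $c,C,I_0$ may depend on $\alpha$, the fixed ranks, and the class constants $M,\Lambda,d_0,\beta$ below. They do not depend on $I,m,L,\theta,\sigma$ or the $J_i$. All statements are for $I\ge I_0$.

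We call $\varepsilon^2$ the *minimax rate* for a matrix $K$ over a class of models if both of the following hold.

- For each $\alpha$, some estimator satisfies $\sup\mathbb P(\|\widehat K-K\|_F^2>C\varepsilon^2)\le\alpha$.
- Every estimator satisfies $\sup\mathbb P(\|\widehat K-K\|_F^2\ge c\varepsilon^2)\ge1/4$.

**Assumption 1.** The vectors $\xi_i$ and $E_{ij}$ in (1) are independent, centered and Gaussian. The rank $N_1\ge1$ is fixed and known.

**Assumption 2.** The $J_i$ are nonrandom, and $1\le m\le I/2$.

**Assumption 3.** $\Sigma$ is positive semidefinite, $T$ is positive definite, and $\operatorname{tr}T\le M$, where $M\geq1$.

Let $S_E$ be the sample covariance of the unobserved vectors $E_{i1}$ of the subjects used in $\widehat T_2$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and either $d\le m/8$ or $d\le d_0$ for a constant $d_0$. Conditionally on $U$, with probability at least $1-\alpha$,*

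$$\|\widetilde K_B-K_B\|_F^2+\|\widetilde\Sigma-\Sigma\|_F^2\le C\Big\{\frac1I+\frac{\nu(U)}m\Big\},\qquad \|\widetilde\Sigma-S_E\|_F^2\le C\Big\{\frac1{I^2}+\frac{\nu(U)}m\Big\}.$$

In the first bound, each repeat visit counts $1/\nu(U)$ times. The second bound shows that when $\nu(U)/m=o(1/I)$, the estimator behaves to first order as though the within-subject deviations of the single-visit subjects had been observed.

For the next result, fix $N_1,N_2\ge1$ and $\Lambda\ge4$, and put $N=N_1+N_2$. For $\theta\in(0,1]$, let $\mathcal P(\theta)$ contain the pairs $(K_B,K_W)$ of ranks $N_1,N_2$ such that:

- all nonzero eigenvalues lie in $[1/\Lambda,\Lambda]$;
- the smallest principal angle between the two ranges has sine at least $\theta$.

No smoothness is required.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $0<\sigma^2\le\Lambda$ and $L\ge4N$. Over $\mathcal P(\theta)$, the minimax rate for each of $K_B$ and $K_W$ is*

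$$\varepsilon^2=\begin{cases}1,&m<N_2,\\[4pt] \dfrac1I+\dfrac1{m(1+g)},&m\ge N_2,\end{cases}\qquad\text{where}\quad g=\frac{IL\theta^4}{\sigma^2(\sigma^2+I\theta^2)}.$$

*For $m\ge N_2$, Algorithm 1 attains this rate with $M=(N+1)\Lambda$ and $U$ spanned by the $N$ leading eigenvectors of $\widehat T_0$. It uses neither $\theta$ nor $\sigma$.*

For fixed $\theta$ and $\sigma$, and $m\ge N_2$, the rate is

$$\frac1I+\frac1{mL}.$$

The parametric rate $1/I$ is therefore attainable exactly when $m\ge N_2$ and $mL\gtrsim I$. After the first $N_2$ repeat visits, grid points and repeat visits are interchangeable.

Small angles give up to three regimes. Take $\sigma=1$ and $L>I$.

| Separation | Effective number of repeats, $m(1+g)$ |
|---|---|
| $\theta^2\le(IL)^{-1/2}$ | $\asymp m$ |
| $(IL)^{-1/2}\le\theta^2\le I^{-1}$ | $\asymp mIL\theta^4$ |
| $\theta^2\ge I^{-1}$ | $\asymp mL\theta^2$ |

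The middle regime reflects the cost of learning the direction that separates the two levels. There, adding single-visit subjects increases the value of each repeat visit.

Finally, we drop the restriction on the level-2 rank. Fix nested spaces $U_1\subset\dots\subset U_L$ with $\dim U_d=d$. For $\beta>0$, let $\mathcal Q(\beta)$ contain the pairs $(K_B,\Sigma)$ that satisfy Assumption 3, have $\operatorname{rank}K_B=N_1$, and obey

$$\nu(U_d)\le Md^{-\beta}\qquad\text{for }N_1<d\le L.$$

Any measurement error is part of $\Sigma$, and models without measurement error are allowed.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $L\ge10m+N_1+1$. Over $\mathcal Q(\beta)$, the minimax rate for each of $K_B$ and $\Sigma$ is*

$$I^{-1}+m^{-1-\beta}.$$

Over this class, no method can gain in rate by searching for filters in spaces of dimension much larger than $m$, however many single-visit subjects are available.

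## 5 Examples

### 5.1 The Simulation Model of Fast MFPCA

Cui et al. (2023) use four trigonometric eigenfunctions at level 1, the Legendre polynomials of degree at most three at level 2, and $\sigma=1$. These eight functions are linearly independent, and their Gram matrix on the grid converges as $L\to\infty$. For large $L$, the model therefore lies in $\mathcal P(\theta)$ with fixed $\theta$ and $\Lambda$.

By Theorem 2, if $L\gtrsim I$, four repeat visits in the whole study give squared error of order $1/I$ for both covariances. With four repeats, the moment estimators are inconsistent. This is a statement about rates: the angle is small in this example, so a substantial gain requires a large $L$.

### 5.2 Brownian Variation Within Subjects

Let $W_{ij}$ be Brownian motion on $[0,1]$, let $Z_i(s)=\xi_i1\{s>1/2\}$, and fix $\sigma>0$. Use the grid $s_l=l/L$, with $L$ a power of two, $L\ge m^2$ and $m\ge16$. Let $U$ be the step functions on $d$ equal bins, where $d$ is the power of two in $(m/16,m/8]$.

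Consider the difference between the averages over the two bins adjacent to $1/2$. Its level-1 variance is $1$, its level-2 variance is at most $2/d$, and its noise variance is $2\sigma^2d/L$. Hence $\nu(U)=O(1/m)$, and Theorem 1 gives squared error $O(I^{-1}+m^{-2})$. Order $\sqrt I$ repeat visits suffice for the parametric rate, although $K_W$ has full rank.

## 6 Discussion

In the models studied here, the number of repeat visits that MFPCA needs is governed by the separation of the two levels. It can be far smaller than the number of subjects. The gain comes from applying the total-minus-within estimator only along directions in which the within-subject term is small.

A restriction on the level-1 rank is essential. Suppose $J_i\le2$, take a model in $\mathcal P(\theta)$ with a unit level-2 eigenvector $\psi$, and move $\delta\psi\psi^T$ from $K_W$ to $K_B$. By (2), the Kullback–Leibler divergence between the two models is $O(m\delta^2)$. Allowing one additional, arbitrarily weak level-1 component therefore restores the lower bound $1/m$.

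We have also assumed Gaussian data, known means and noninformative visit counts, and the loss is measured on the grid. Sample splitting simplifies the proofs at the expense of constants. Finite-sample performance has not been evaluated here.

## Supplementary Material

### S.1 Preliminaries

For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. We use four standard facts.

**(F1)** Let $G$ be a $p\times q$ standard Gaussian matrix. With probability at least $1-2e^{-x^2/2}$, the eigenvalues of $G^TG$ lie in

$$\big[(\sqrt p-\sqrt q-x)_+^2,\ (\sqrt p+\sqrt q+x)^2\big]$$

(Davidson and Szarek, 2001). Consequently, if $q\le p/2$ or $q\le\min(p,d_0)$, the eigenvalues of $G^TG/p$ lie in $[c,C]$ with any prescribed probability less than one. For large $p$ this follows from the display. In the finitely many remaining cases it follows from almost sure nonsingularity.

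**(F2)** Let $S$ be the sample covariance of $q$ independent $\mathcal N(0,\Sigma)$ vectors. For fixed $B$, the Gaussian fourth-moment formula gives

$$\mathbb E\|(S-\Sigma)B\|_F^2\le\frac{2\operatorname{tr}\Sigma\,\operatorname{tr}(B^T\Sigma B)}q,\qquad \mathbb E\|B^T(S-\Sigma)B\|_F^2\le\frac{2\{\operatorname{tr}(B^T\Sigma B)\}^2}q.$$

Both inequalities also hold for $S=0$ with $q=1$.

**(F3)** If $\Sigma_0,\Sigma_1\succeq\mathrm{Id}$ and $\Delta=\Sigma_0-\Sigma_1$, then

$$\mathrm{KL}\{\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)\}\le\tfrac12\operatorname{tr}(\Delta\Sigma_1^{-1}\Delta\Sigma_0^{-1})\le\tfrac12\|\Delta\|_F^2.$$

The middle expression is the sum of the divergences in the two directions.

**(F4)** Suppose two priors each give mass at least $0.9$ to a class of models, and the two marginal laws of the data are within total variation distance $0.3$. Suppose some entry of $K$, in a fixed orthonormal basis, is constant under each prior, and its two values differ by $\delta$. Then every estimator satisfies

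$$\sup\mathbb P(\|\widehat K-K\|_F\ge\delta/2)\ge(1-0.3)/2-0.1=1/4.$$

This is Le Cam's argument (Tsybakov, 2009, Chapter 2). By Pinsker's inequality, a divergence of at most $0.1$ is sufficient for the total variation condition.

### S.2 Proof of Theorem 1

Write $\nu=\nu(U)$. Call an event *likely* if its probability is at least $1-\alpha/20$. We use at most ten likely events and one event of probability at least $1-0.4\alpha$, and work on their intersection.

**Step 1: an oracle matrix.** With sums over the subjects used in $\widehat T_2$, define

$$S_\xi=\frac1{n_0}\sum_i\xi_i\xi_i^T,\qquad \Gamma=\frac1{n_0}\sum_iE_{i1}\xi_i^TS_\xi^{-1/2},\qquad F_\circ=FS_\xi^{1/2}+\Gamma,\qquad K_\circ=F_\circ F_\circ^T.$$

Expanding $K_\circ$ gives

$$\widehat T_2=K_\circ+S_E-\Gamma\Gamma^T.\tag{5}$$

Given the $\xi_i$, the columns of $\Gamma$ are independent $\mathcal N(0,\Sigma/n_0)$ vectors. By Markov's inequality and (F2), each of the events

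$$\|\Gamma\|_F^2\le C/I,\qquad\|S_\xi-\mathrm{Id}\|_F^2\le C/I,\qquad\|S_E-\Sigma\|_F^2\le C/I$$

is likely. Hence $\|F_\circ\|_F\le C$ and $\|K_\circ-K_B\|_F^2\le C/I$. Also, (5) gives

$$\widetilde\Sigma-S_E=K_\circ-\widetilde K_B-\Gamma\Gamma^T.$$

Both assertions of the theorem will therefore follow from

$$\|\widetilde K_B-K_\circ\|_F^2\le C\nu/m.\tag{6}$$

**Step 2: the projection.** Since $n_0\ge I/8\ge m/4$, (F2) gives $\mathbb E\|\widehat\Sigma-S_E\|_F^2\le10M^2/m$. So $\|\widehat\Sigma-S_E\|_F\le5M/\sqrt{\alpha m}$ with probability at least $1-0.4\alpha$. For $I\ge I_0$, we also have $\|\Gamma\Gamma^T\|_F\le C/I\le M/\sqrt{\alpha m}$.

By (5),

$$K_\circ-(\widehat T_2-\widehat\Sigma)=\widehat\Sigma-S_E+\Gamma\Gamma^T,$$

so the ball in Algorithm 1 contains $K_\circ$. Projection onto a closed convex set does not increase the distance to any of its points. Therefore

$$\|\widetilde K_B-K_\circ\|_F\le\min\big\{\|K^\ast-K_\circ\|_F,\ 12M/\sqrt{\alpha m}\big\}.$$

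This proves (6) when $\nu$ exceeds any fixed $\nu_0>0$. It remains to bound $\|K^\ast-K_\circ\|_F$ when $\nu\le\nu_0$, where $\nu_0$ is a sufficiently small constant.

**Step 3: the estimated filter.** The matrix $T-\Sigma$ is positive semidefinite of rank $N_1$. Hence $U$ has a basis $V=[V_1,V_2]$, where $V_1$ has $N_1$ columns, such that

$$V^TTV=\mathrm{Id},\qquad V^T\Sigma V=\operatorname{diag}(\nu_1,\dots,\nu_{N_1},1,\dots,1),\qquad\max_k\nu_k=\nu.$$

The following events are likely:

$$c\,\mathrm{Id}\preceq V^T\widehat T_1V\preceq C\,\mathrm{Id},\qquad V_2^T\widehat\Sigma_1V_2\succeq c\,\mathrm{Id},\qquad\|V_1^T\widehat\Sigma_1V_1\|\le C\nu.$$

The first follows from (F1), because $d\le n_0/2$. The second follows from (F1), because $d-N_1\le m_1$ and either $d-N_1\le m_1/2$ or $d\le d_0$. The third follows from Markov's inequality applied to the trace.

The Courant–Fischer theorem, with trial space $\operatorname{span}V_1$, gives $\|A^T\widehat\Sigma_1A\|\le C\nu$. Write $A=V_1Q_1+V_2Q_2$. The normalization of $A$ gives

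$$c\,\mathrm{Id}\preceq A^TTA=Q_1^TQ_1+Q_2^TQ_2\preceq C\,\mathrm{Id}.$$

It follows that

$$c\|Q_2\|\le\|\widehat\Sigma_1^{1/2}V_2Q_2\|\le\|\widehat\Sigma_1^{1/2}A\|+\|\widehat\Sigma_1^{1/2}V_1\|\,\|Q_1\|\le C\sqrt\nu.$$

Since $A^T\Sigma A\preceq\nu Q_1^TQ_1+Q_2^TQ_2$, for small $\nu_0$ we obtain

$$\|A^T\Sigma A\|\le C\nu,\qquad A^TK_BA=A^TTA-A^T\Sigma A\succeq c\,\mathrm{Id}.\tag{7}$$

**Step 4: the Nyström formula.** By (5), $H=K_\circ+R$ with $R=S_E-\widehat\Sigma_2-\Gamma\Gamma^T$. Condition on $A$, which is independent of $(S_E,\widehat\Sigma_2,\Gamma)$.

We have $\max(m_2,1)\ge cm$, because either $m_2=\lfloor m/2\rfloor$ or $m<2d_0$. By (7), the event $\|\Gamma^TA\|_F^2\le C\nu/I$ is likely. Applying (F2) and (7) to $S_E$ and $\widehat\Sigma_2$ then gives, on two further likely events,

$$\|RA\|_F^2\le C\nu/m,\qquad\|A^TRA\|_F^2\le C\nu^2/m.$$

The square matrix $B=F_\circ^TA=S_\xi^{1/2}F^TA+\Gamma^TA$ has smallest singular value at least $c$, by (7). Put $\Delta_1=RAB^{-1}$ and $\Delta_2=B^{-T}A^TRAB^{-1}$. Both have Frobenius norm at most $C\sqrt{\nu/m}\le1/2$. Moreover,

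$$HAB^{-1}=F_\circ+\Delta_1,\qquad B^{-T}A^THAB^{-1}=\mathrm{Id}+\Delta_2.$$

Consequently,

$$K^\ast=(F_\circ+\Delta_1)(\mathrm{Id}+\Delta_2)^{-1}(F_\circ+\Delta_1)^T.$$

Since $\|F_\circ\|_F\le C$, this gives $\|K^\ast-K_\circ\|_F\le C\sqrt{\nu/m}$ and proves (6). ∎

### S.3 Proof of the Upper Bound in Theorem 2

For $m<N_2$, the zero estimator suffices. Let $m\ge N_2$ and $d=N$. We show that, with probability at least $1-\alpha/2$,

$$\nu(U)\le C/(1+g).\tag{8}$$

Since $\nu(U)\le1$, we may assume that $g$ exceeds a large constant.

Let $\Phi,\Psi$ be orthonormal bases of the ranges of $K_B,K_W$. The Gram matrix of $[\Phi,\Psi]$ has smallest eigenvalue $1-\|\Phi^T\Psi\|\ge\theta^2/2$. Thus $K_B+K_W$ has an $N$-dimensional range $\mathcal S$, on which its eigenvalues are at least $\kappa=\theta^2/(2\Lambda)$.

Let $X$ be the $L\times n_0$ data matrix used in $\widehat T_0$. Let $X_1,X_2$ be its coordinates in $\mathcal S,\mathcal S^\perp$, and put $p=L-N$. The columns of $X_1$ have covariance at least $\kappa\,\mathrm{Id}$, and $X_2/\sqrt\tau$ is standard Gaussian. By (F1), with probability at least $1-\alpha/2$,

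$$X_1X_1^T\succeq\tfrac12n_0\kappa\,\mathrm{Id},\qquad\|X_2^TX_2-\tau p\,\mathrm{Id}\|\le\Delta:=4\tau(\sqrt{Ln_0}+n_0).$$

Both $\theta^2/\tau$ and $I\theta^4/(\tau^2L)$ are at least $g$. Hence $\Delta\le n_0\kappa/8$ for large $g$.

By Weyl's inequality, the $N$th eigenvalue of $X^TX=X_1^TX_1+X_2^TX_2$ is at least $n_0\kappa/2+\tau p-\Delta$. Every unit vector $u\in U$ equals $Xv/\|Xv\|$ for a unit vector $v$ in the leading $N$-dimensional right singular space. Its projection $u_{\mathcal S}$ onto $\mathcal S$ therefore satisfies

$$\|u_{\mathcal S}\|^2=1-\frac{\|X_2v\|^2}{\|Xv\|^2}\ge\frac{n_0\kappa/2-2\Delta}{n_0\kappa/2+\tau p-\Delta}\ge c\,\frac{I\theta^2}{I\theta^2+\sigma^2}.$$

Hence $u^TTu\ge\kappa\|u_{\mathcal S}\|^2\ge c\tau g$. The space $U\cap\ker K_W$ has dimension at least $N_1$, and its unit vectors satisfy $u^T\Sigma u=\tau$. This proves (8).

Theorem 1, applied at level $\alpha/2$, now gives the claimed rate for $K_B$ and $\Sigma$.

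For $K_W$, let $e=\|\widetilde\Sigma-\Sigma\|_F$, and let $(\widetilde K_W,t)$ be the minimizer in Step 6 of Algorithm 1. Then

$$\|\widetilde K_W-K_W+(t-\tau)\mathrm{Id}\|_F\le2e.$$

The kernel of $\widetilde K_W-K_W$ has dimension at least $L-2N_2\ge L/2$. Hence $|t-\tau|\sqrt{L/2}\le2e$, and $\|\widetilde K_W-K_W\|_F\le(2+2\sqrt2)e$. ∎

### S.4 Proof of the Lower Bound in Theorem 2

It suffices to prove a bound for each term of the rate separately.

**The term $1/I$.** Take orthogonal ranges. Let all nonzero eigenvalues equal $1$ under one hypothesis and $1+\delta$ under the other. Each covariance in (2) changes in at most $N$ eigenvalues, by factors in $[1,1+\delta]$. The divergence is at most $nN\delta^2/4$. Apply (F4) with $\delta=c/\sqrt I$.

**The term $1/\{m(1+g)\}$.** Place $N_1-1$ level-1 components and $N_2-1$ level-2 components on separate known coordinates, with unit eigenvalues. These coordinates are independent of the others and can be dropped. The remaining space is spanned by a unit vector $e$ and its orthogonal complement, which has dimension $p=L-N+1\ge L/2$.

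For $w$ in this complement and $t\in[\pi/6,\pi/3]$, set

$$f=e\cos t+w\sin t,\qquad h=e\sin t-w\cos t,\qquad K_B=ff^T,\qquad K_W=hh^T.$$

If $\theta\le\|w\|\le1$, then $\|f\|^2,\|h\|^2\in[1/4,1]$, and $f,h$ span a parallelogram of area $\|w\|$. The model then belongs to $\mathcal P(\theta)$. The entries $e^TK_Be=\cos^2t$ and $e^TK_We=\sin^2t$ do not depend on $w$. We compare two values $t,t'$ at distance $\delta$, which changes both entries by at least $c\delta$.

Transformed curve $l$ can be written as $x_le+y_lw+\sqrt\tau\,\epsilon_l$, where

$$x_l=\sqrt{a_l}\,\xi_l\cos t+\zeta_l\sin t,\qquad y_l=\sqrt{a_l}\,\xi_l\sin t-\zeta_l\cos t,$$

and $\xi_l,\zeta_l,\epsilon_l$ are independent and standard Gaussian. Let $v_l(t)=a_l\cos^2t+\sin^2t$. The pair $(x_l,y_l)$ has $\operatorname{var}x_l=v_l$, covariance $-v_l'/2$, and covariance determinant $a_l$. We can therefore generate it as

$$x_l\sim\mathcal N(0,v_l),\qquad y_l^t=\eta_l(t)x_l+\gamma_l(t)z_l,\qquad\eta_l=-\frac{v_l'}{2v_l},\qquad\gamma_l=\sqrt{\frac{a_l}{v_l}},$$

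with independent standard normal $z_l$.

We have $v_l\ge(a_l+1)/4$, $|v_l'|\le4v_l$ and $|v_l''|\le8v_l$. Hence $\eta_l,\gamma_l$ and the derivatives of $\eta_l,\gamma_l,\log v_l$ are bounded by absolute constants. When $a_l=1$, none of these functions depends on $t$.

Construct $y=y^t$ and $y'=y^{t'}$ from the same $(x,z)$, drawn under $t$. By (3),

$$\mathbb E\|y-y'\|^2\le Cm\delta^2,\qquad\mathbb E\|y\|^2+\mathbb E\|y'\|^2\le CI.\tag{9}$$

The divergence between the two laws of $x$ is at most $Cm\delta^2$.

Give $w$ the same prior under both hypotheses. Let $Q_y$ be the law of $wy^T+\sqrt\tau G$, where $G$ is a $p\times n$ standard Gaussian matrix. The data consist of this matrix and a noisy version of $x$. Revealing $(x,z)$ can only increase the divergence, so the chain rule gives

$$\mathrm{KL}\le Cm\delta^2+\mathbb E\,\mathrm{KL}(Q_y,Q_{y'}).\tag{10}$$

*Case $I\theta^2\ge\sigma^2$.* Fix $w$ with $\|w\|=\theta$. Then

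$$\mathrm{KL}(Q_y,Q_{y'})=\frac{\theta^2}{2\tau}\|y-y'\|^2\le g\|y-y'\|^2.$$

*Case $I\theta^2<\sigma^2$.* Draw $w\sim\mathcal N(0,10^4\theta^2\,\mathrm{Id}/p)$. Markov's inequality gives $\mathbb P(\|w\|>1)\le10^4\Lambda/I\le0.05$. The Chernoff bound gives $\mathbb P(\|w\|<\theta)\le\{10^{-4}\exp(1)\}^{p/2}<0.02$. So both priors give mass at least $0.9$ to $\mathcal P(\theta)$.

Under $Q_y$, the rows are independent $\mathcal N\{0,\tau(\mathrm{Id}+\omega yy^T)\}$ vectors, where $\omega=10^4\theta^2/(p\tau)$. By (F3),

$$\mathrm{KL}(Q_y,Q_{y'})\le\tfrac12p\omega^2(\|y\|+\|y'\|)^2\|y-y'\|^2.$$

A centered Gaussian vector $X$ satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Cauchy–Schwarz inequality and (9),

$$\mathbb E\,\mathrm{KL}(Q_y,Q_{y'})\le C\,\frac{IL\theta^4}{\sigma^4}\,m\delta^2\le Cgm\delta^2.$$

In both cases, (10) is at most $Cm(1+g)\delta^2$. Apply (F4) with $\delta^2=c/\{m(1+g)\}$.

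**The case $m<N_2$.** Put $N_1-1$ level-1 components on known coordinates. In an orthogonal space of dimension $N_2+1$, take $K_B=ff^T$ and $K_W=\mathrm{Id}-ff^T$, with $\|f\|=1$. These models lie in $\mathcal P(1)\subset\mathcal P(\theta)$. We may omit the noise, since the statistician can add it.

Let $O$ be a uniformly random orthogonal matrix on this space, and let $e_1,e_2,\dots$ be an orthonormal basis. Since $m+2\le N_2+1$, we can define

$$f_0=Oe_{m+1},\qquad f_1=O(e_{m+1}\cos\delta+e_{m+2}\sin\delta),\qquad\sin\delta=\frac1{4N_2}.$$

Let $R_0$ be the triangular factor in the QR decomposition of an independent $N_2\times m$ standard Gaussian matrix. Given $f_j$, the matrix $O[e_1,\dots,e_m]$ is a uniform frame in $f_j^\perp$. The columns of $O[e_1,\dots,e_m]R_0$ are therefore independent $\mathcal N(0,\mathrm{Id}-f_jf_j^T)$ vectors, for either $j=0$ or $j=1$. We use them as the contrasts under both hypotheses.

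Now condition on $(O,R_0)$. Only the scaled means distinguish the hypotheses, and they have covariances $\mathrm{Id}+(J_i-1)f_jf_j^T$. By (F3), the divergence is at most

$$\sum_i(J_i-1)^2\sin^2\delta\le m^2\sin^2\delta\le1/16.$$

The two values of either target are at Frobenius distance $\sqrt2\sin\delta$. By the two-point argument, any estimator errs by at least half this distance with average probability at least $1/4$. Averaging over $(O,R_0)$ completes the proof. ∎

### S.5 Proof of Theorem 3

If $m\ge8(N_1+1)$, the upper bound follows from Theorem 1 with $U=U_{\lfloor m/8\rfloor}$. Otherwise, the zero estimator suffices.

For the lower bound, we hide a perfect filter in $10m$ dimensions. We first need a lemma.

**Lemma.** *Let $1\le q\le2m$ and $p=10m$. For $y\in\mathbb R^q$, let $Q_y$ be the law of $uy^T+(\mathrm{Id}-uu^T)G$. Here $u$ is uniform on the unit sphere of $\mathbb R^p$, and $G$ is an independent $p\times q$ standard Gaussian matrix. Then*

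$$\mathrm{TV}(Q_y,Q_{y'})\le m^{-1/2}\|yy^T-y'y'^T\|_F.$$

*Proof.* The law $Q_y$ is invariant under left multiplication by orthogonal matrices. It is therefore obtained from the law of its Gram matrix by a randomization that does not depend on $y$. The Gram matrix is $yy^T+W$, where $W$ is a $q\times q$ standard Wishart matrix with $p-1$ degrees of freedom.

Put $k=p-1-q\ge7m$. The density $\pi$ of $W$ is proportional to $(\det W)^{(k-1)/2}\exp(-\operatorname{tr}W/2)$ on positive definite matrices. Its extension by zero is continuously differentiable, because $(k-1)/2\ge3$. With $\Delta=yy^T-y'y'^T$,

$$\mathrm{TV}(Q_y,Q_{y'})\le\frac12\int|\partial_\Delta\pi|=\frac14\,\mathbb E\big|(k-1)\operatorname{tr}(W^{-1}\Delta)-\operatorname{tr}\Delta\big|.$$

By the inverse Wishart moment formulas (von Rosen, 1988), the variable inside the absolute value has mean zero and variance

$$\frac{2(\operatorname{tr}\Delta)^2+2(k-1)\|\Delta\|_F^2}{k(k-3)}\le\frac{2(q+k-1)}{k(k-3)}\|\Delta\|_F^2\le\frac{\|\Delta\|_F^2}m.\qquad∎$$

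Choose orthonormal coordinates such that the first $d$ span $U_d$, and let $\lambda=M/(N_1+2)$. We construct models with $T=\mathrm{Id}$. We then multiply the first $N_1+1$ coordinates by $\sqrt\lambda$ and the others by $\sqrt{\lambda/L}$. This known rescaling ensures $\operatorname{tr}T\le M$ and preserves every $\nu(U_d)$. It multiplies the matrix entries used below by the constant $\lambda$.

**The term $1/I$.** Let the first $N_1$ coordinates be purely level 1 and the others purely level 2. Then $\nu(U_d)=0$ for $d\ge N_1$. For the alternative, multiply the variances of coordinates $1$ and $N_1+1$ by $1-\delta$. The divergence is at most $Cn\delta^2$, so (F4) applies with $\delta=c/\sqrt I$.

**The term $m^{-1-\beta}$.** Put $p=10m$ and $\rho=\frac12(N_1+1+p)^{-\beta}$. Let the first $N_1-1$ coordinates be purely level 1. On the next $2+p$ coordinates, take

$$K_B=ff^T,\qquad\Sigma=\mathrm{Id}-ff^T,\qquad f=\begin{pmatrix}\sqrt{1-\rho}\;b_t\\ \sqrt\rho\;u\end{pmatrix},\qquad b_t=\begin{pmatrix}\cos t\\ \sin t\end{pmatrix},$$

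where $u$ is uniform on the unit sphere of $\mathbb R^p$. Any remaining coordinates are purely level 2.

For $d\ge N_1+1$, the first $N_1-1$ coordinate vectors together with $b_t$ show that $\nu(U_d)\le\rho$. For $d\ge N_1+1+p$, replacing $b_t$ by $f$ shows that $\nu(U_d)=0$. All these models therefore lie in $\mathcal Q(\beta)$ after rescaling.

We compare $t=0$ with $t=\delta$, where $\delta^2=\chi^2\rho/m$ and $\chi\le1$ is a small constant. The $(N_1,N_1+1)$ entries of $K_B$ and $\Sigma$ do not depend on $u$, and each changes by at least $c\delta$. By (F4), it remains to show that the total variation distance is at most $C\chi$.

Coordinates outside the block can be dropped. So can the curves with $a_l=1$, whose law does not depend on $(t,u)$. This leaves $q\le2m$ curves, with covariances $\mathrm{Id}+(a_l-1)ff^T$.

For curve $l$, let $x_l\in\mathbb R^2$ be its first two coordinates and let $y_l$ be its component along $u$. Its other components are independent standard normals. With $v_l=\rho+a_l(1-\rho)$,

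$$x_l\sim\mathcal N\{0,\mathrm{Id}+(v_l-1)b_tb_t^T\},\qquad y_l^t=\eta_l\,b_t^Tx_l+\sqrt{a_l/v_l}\;z_l,\qquad\eta_l=\frac{(a_l-1)\sqrt{\rho(1-\rho)}}{v_l},$$

where the $z_l$ are independent standard normals. Given $(x,z)$, the last $p$ coordinates of the $q$ curves have the law $Q_{y^t}$ of the lemma.

For a contrast, $v_l=\rho$ and $\eta_l^2\le1/\rho$. For $a_l\ge2$, we have $a_l/2\le v_l\le a_l$ and $\eta_l^2\le1$. By (3), the divergence between the two laws of $x$ is

$$\sum_l\frac{(v_l-1)^2}{2v_l}\sin^2\delta\le\frac{Cm\delta^2}\rho=C\chi^2.$$

Construct $y^0$ and $y^\delta$ from the same $(x,z)$, drawn under $t=0$. Then

$$\mathbb E\|y^0-y^\delta\|^2\le\delta^2\sum_l\eta_l^2(1+v_l)\le C\chi^2,\qquad\mathbb E\|y^0\|^2=\sum_l\{1+(a_l-1)\rho\}\le3m.$$

By Pinsker's inequality, the lemma and the Cauchy–Schwarz inequality, the total variation distance between the two laws of the data is at most

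$$C\chi+m^{-1/2}\,\mathbb E\big\{(2\|y^0\|+\|y^0-y^\delta\|)\,\|y^0-y^\delta\|\big\}\le C\chi.$$

Choosing $\chi$ small gives a lower bound of order $\delta^2\asymp m^{-1-\beta}$. ∎
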